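# A Short Proof of the Variance Bound for Stable Target Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable target field (STF) of Xu, Tong and Jaakkola trains a diffusion model on a weighted average of conditional scores over a reference batch of size $n$. Their main theorem bounds the trace-of-covariance of this target by an explicit multiple of $1/(n-1)$, up to an $O(1/n^2)$ remainder. We give a short proof that never expands the self-normalized weights. Symmetry of the batch gives an exact formula for the variance, and one integration by parts bounds its leading coefficient. The proof covers every data distribution and every dimension $d$, and it improves the factor $\sqrt3\,d$ in the theorem to $\sqrt{3d}$. It also avoids a step of the original argument that is not valid. For $d\ge6$, a variant removes the remainder.

## 1 Introduction

Diffusion models are usually trained by denoising score-matching (**DSM**) (Vincent, 2011; Song et al., 2021), whose target depends on a single clean example. This target is noisy whenever several examples could have produced the same perturbed input. The *stable target field* (**STF**) of Xu et al. (2023) averages over a reference batch instead, and their Theorem 2 quantifies the resulting reduction in variance.

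The obstacle in proving that theorem is the random denominator of the STF target. The original proof replaces the denominator by its mean, expands each weight, and then expands the covariance. However, the fluctuations discarded in the first step contribute at the leading order. The error terms also depend on the perturbed input, and they are averaged without a check of integrability.

We keep the denominator. The perturbed input is generated from a member of the batch, and this cancels one power of the denominator exactly. What remains is handled by distinguishing two cases: the denominator is small, or it is not. The coefficient that emerges is a term in the Laplacian of an explicit function, and this Laplacian integrates to zero.

The paper has four parts. **(1)** We write the STF variance exactly as an expectation over independent samples (Section 3). **(2)** We relate its leading coefficient to a Laplacian (Section 4). **(3)** We deduce the theorem of Xu et al. with a smaller constant and an explicit remainder (Section 5). The whole proof consists of Equations 2–5 and Appendix A.1. **(4)** Separately, we show that no remainder is needed when $d\ge6$.

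## 2 Background on stable target fields

Fix a time $t$ with $\sigma=\sigma_t\in(0,\infty)$. Let $x\sim p_0$ be a data point, where $p_0$ is arbitrary. Its perturbation $y=x(t)\in\mathbb R^d$ has the transition density $k(y|x)=\mathcal N(y;\mu_t(x),\sigma^2I)$ and the marginal density $p(y)$. All derivatives are taken in $y$. Write
$$
g=\nabla\log k,\qquad s=\nabla\log p,\qquad h=g-s,\qquad w=k/p .
$$
Thus $g$ is the DSM target, $s$ is the true score, and $w$ is the density of the posterior $p_{0|t}(\cdot|y)$ with respect to $p_0$.

STF draws $x_1,\dots,x_n$ independently from $p_0$ and obtains $y$ by perturbing $x=x_1$. With a subscript $i$ denoting evaluation at $(x_i,y)$, its target is
$$
T=\frac{\sum_i w_ig_i}{\sum_i w_i}=s+\frac SW,\qquad\text{where}\quad S=\sum_{i=1}^n w_ih_i,\quad W=\sum_{i=1}^n w_i .
$$
We use $\mathbb E$ for expectation under this sampling process. The two variances to be compared are
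$$
V_{\rm DSM}=\mathbb E\operatorname{Tr}\operatorname{Cov}(g\mid y),\qquad V_{\rm STF}=\mathbb E\operatorname{Tr}\operatorname{Cov}(T\mid y).
$$

Theorem 2 of Xu et al. (2023) states that
$$
V_{\rm STF}\le\frac1{n-1}\left(V_{\rm DSM}+\frac{\sqrt3\,d}{\sigma^2}\sqrt D\right)+O\!\left(\frac1{n^2}\right),\tag{1}
$$
where
$$
D=\mathbb E\,D_f\big(p_0\,\|\,p_{0|t}(\cdot|y)\big)=\mathbb E f(1/w),\qquad
f(u)=\begin{cases}(1/u-1)^2&u<3/2,\\ 8u/27-1/3&u\ge3/2.\end{cases}
$$
It adds that $V_{\rm STF}\lessapprox V_{\rm DSM}/(n-1)$ when $n\gg d$ and $p_{0|t}\approx p_0$, that is, when $w\approx1$.

Equation 1 is trivial if $D=\infty$, so we assume $D<\infty$. Since $8u/27-1/3-(1/u-1)^2=(2u-3)^3/(27u^2)$, we have $f(u)\ge(1/u-1)^2$ for all $u>0$. As in the original proof, $D$ enters only through the consequence
$$
\mathbb E(w-1)^2\le D.\tag{2}
$$

## 3 Understanding the self-normalized target

Let $\mathbb E_0$ and $\mathbb P_0$ refer to independent draws $x_1,\dots,x_n\sim p_0$ with $y$ held fixed. Bayes' rule reads $\mathbb E[\,\cdot\mid y]=\mathbb E_0[w_1\,\cdot\,]$. A Gaussian density has bounded derivatives, so we may differentiate $p=\mathbb E_0k$ under the expectation. This gives
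$$
\mathbb E_0w=1,\qquad \mathbb E_0[wh]=0.\tag{3}
$$
We need three further moments, each finite for every $y$:
$$
v=\mathbb E_0\big[w\|h\|^2\big],\qquad a=\mathbb E_0\big[w^2\|h\|^2\big],\qquad \rho=\mathbb E_0[w^2].
$$
By Bayes' rule, $\mathbb Ev=V_{\rm DSM}$, $\ \mathbb Ea=\mathbb E[w\|h\|^2]$, and $\rho=\mathbb E[w\mid y]$.

For a symmetric function of the batch, the factor $w_1$ in Bayes' rule can be replaced by any $w_i$, and hence by the average $W/n$. The ratio $S/W$ is symmetric, so
$$
\mathbb E[T-s\mid y]=\frac{\mathbb E_0S}{n}=0,\qquad
v_n:=\operatorname{Tr}\operatorname{Cov}(T\mid y)=\mathbb E_0\frac{\|S\|^2}{nW}.\tag{4}
$$
Here $\mathbb E_0\|S\|^2=na$ by Equation 3, and $W$ is typically close to $n$. The coefficient we need to bound is therefore $\mathbb Ea$.

## 4 Treating the coefficient through a Laplacian

Define
$$
\xi=\frac{\Delta k}{k}=\|g\|^2-\frac d{\sigma^2},\qquad \eta=\frac{\Delta p}{p}=\mathbb E[\xi\mid y],\qquad F=\frac{k^2}{p}=kw .
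$$
We have $\nabla\log F=2g-s$ and $\Delta\log F=2(\xi-\|g\|^2)-(\eta-\|s\|^2)$. Substituting these into $\Delta F/F=\Delta\log F+\|\nabla\log F\|^2$ gives
$$
\Delta F=kw\,\big(2\|h\|^2+2\xi-\eta\big).\tag{5}
$$
After integration, Equation 5 lets us replace $\|h\|^2$ by $\eta/2-\xi$ in $\mathbb Ea=\mathbb E[w\|h\|^2]$. This helps because the law of $\xi$ does not depend on the data. Indeed $g\sim\mathcal N(0,\sigma^{-2}I)$, so $\mathbb E\xi=0$ and $\mathbb E\xi^2=2d/\sigma^4$.

## 5 Analysis

We first record what Equation 4 says about the bias (Section 5.1), and then state the variance bounds (Section 5.2).

### 5.1 Absence of bias

The minimizer of the STF regression objective is $s^*_{\rm STF}(y)=\mathbb E[T\mid y]$. The first half of Equation 4 therefore proves the following instance of a known fact (Cardoso et al., 2022; Bertrand et al., 2025).

**Theorem 1.** *For every $n\ge1$, $s^*_{\rm STF}=\nabla\log p$.*

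Theorem 1 of Xu et al. expresses the vanishing of the bias as a normal limit for $\sqrt n\,(s^*_{\rm STF}-s)$. That quantity is identically zero. A normal limit does hold for the random target $T$ (Appendix B).

### 5.2 Trace of covariance

**Theorem 2.** *Suppose $0<\sigma<\infty$ and $D<\infty$. There is a finite constant $C$, independent of $n$, such that for all $n\ge2$,*
$$
V_{\rm STF}\le\frac1{n-1}\left(V_{\rm DSM}+\frac{\sqrt{3d}}{\sigma^2}\sqrt D\right)+\frac{C}{(n-1)^2}.
$$
*If moreover $w\le1+\delta$, then $V_{\rm STF}\le(1+\delta+o(1))\,V_{\rm DSM}/(n-1)$ as $n\to\infty$, where the $o(1)$ depends only on $n$ and $\delta$.*

Appendix A.1 contains the proof and the value of $C$. Since $\sqrt{3d}\le\sqrt3\,d$, the first assertion implies Equation 1.

The second assertion is a precise form of the claim about $p_{0|t}\approx p_0$, and it requires no relation between $n$ and $d$. The proof establishes it separately at each $y$ where the hypothesis holds. It also shows that closeness on average suffices for the limiting bound.

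The constant $C$ depends on the data distribution and on $t$. The following variant, which is not needed for Theorem 2, has no such constant.

**Theorem 3.** *Suppose $0<\sigma<\infty$ and $D<\infty$. For all $n\ge2$,*
$$
V_{\rm STF}\le\frac1{n-1}\left(\frac{\sqrt{18d}}{\sigma^2}\sqrt D-V_{\rm DSM}\right).
$$

This is proved in Appendix A.2. When $d\ge6$ we have $18d\le3d^2$, so Equation 1 holds with zero remainder at every batch size $n\ge2$.

## 6 Related work

**Variance of multi-sample targets.** Equation 1 is due to Xu et al. (2023). We retain their idea of isolating $w-1$ and applying Cauchy–Schwarz with Equation 2. The closest later result is Theorem 3.3 of Yang et al. (2026), for a flow-matching version of the target. It gives a first-order expansion of the variance under a uniform integrability assumption, and leaves the coefficient as an expectation. We need no such assumption, and we bound the coefficient by $D$.

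**Self-normalized importance sampling.** The symmetrization in Equation 4 is standard for iterated sampling importance resampling; see Theorems 1 and 2 of Cardoso et al. (2022), whose mean-squared error bounds assume bounded weights and test functions. Bertrand et al. (2025, Proposition 2) and Yang et al. (2026, Theorem 3.1) prove unbiasedness for flow-matching targets. Separating the event of a small denominator is a standard device for ratio estimators. The lower-tail bound that we reprove for this event is that of Maurer (2003). The convexity step in Appendix A.2 parallels the minorization of the resampling kernel in Andrieu et al. (2018).

**Divergences along the heat flow.** Equation 5 is the pointwise calculation behind the de Bruijn identity for the $\chi^2$-divergence; compare Klartag and Ordentlich (2024, Proposition 1.10). Our contribution is to use it to bound the STF variance, and to combine it with Equation 4 into a complete proof. None of the cited results is assumed in the proofs.

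## 7 Conclusion

The variance bound for STF follows from a symmetry of the reference batch, a split on the size of the denominator, and an integration by parts. The argument lowers the explicit dimension factor from $d$ to $\sqrt d$, and a variant removes the remainder for $d\ge6$. We leave open whether Equation 1 holds with zero remainder for all $n\ge2$ when $d\le5$.

# Appendix

## A Proofs

Put $m=n-1$. Under $\mathbb E$, the vector $g$ is Gaussian, so conditional Jensen shows that $s,h,v,\xi,\eta$ have finite moments of all orders. By Equation 2, $w$ and $\rho=\mathbb E[w\mid y]$ are square integrable.

### A.1 Proof for Theorem 2

**Step 1: Split on the denominator.**

Fix $y$ and $\varepsilon\in(0,1)$, and let $B=\{W<(1-\varepsilon)m\}$. The complement of $B$ contributes at most
$$
\frac{\mathbb E_0\|S\|^2}{n(1-\varepsilon)m}=\frac{a}{(1-\varepsilon)m}
$$
to $v_n$ in Equation 4. On $B$, we use the Cauchy–Schwarz bound $\|S\|^2\le W\sum_iw_i\|h_i\|^2$. By symmetry and independence, $B$ contributes at most
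$$
\mathbb E_0\big[w_1\|h_1\|^2\mathbf 1_B\big]\le v\;\mathbb P_0\big(w_2+\dots+w_n<(1-\varepsilon)m\big).
$$
Since $w\ge0$, we have $\mathbb E_0e^{-\lambda w}\le1-\lambda+\lambda^2\rho/2\le e^{-\lambda+\lambda^2\rho/2}$ for $\lambda>0$. Markov's inequality then bounds the last probability by $e^{m(-\lambda\varepsilon+\lambda^2\rho/2)}$. Choosing $\lambda=\varepsilon/\rho$ gives
$$
v_n\le\frac{a}{(1-\varepsilon)m}+v\,e^{-\varepsilon^2m/(2\rho)}.\tag{6}
$$

**Step 2: Integrate the Laplacian.**

Both $F$ and $\Delta F$ are integrable against $dy\,p_0(dx)$, by Equation 5 and the moments noted above. Take a smooth, compactly supported $\psi$ with $\psi(0)=1$. Integration by parts gives
$$
\iint\psi(y/R)\,\Delta F\,dy\,p_0(dx)=R^{-2}\iint(\Delta\psi)(y/R)\,F\,dy\,p_0(dx).
$$
Letting $R\to\infty$ shows that $\Delta F$ has integral zero. By Equation 5 and $\mathbb E\xi=\mathbb E\eta=0$,
$$
\mathbb Ea=\mathbb E\big[w(\eta/2-\xi)\big]=\mathbb E\big[(w-1)(\eta/2-\xi)\big]\le\frac{\sqrt{2dD}}{\sigma^2}.\tag{7}
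$$
The last step is Cauchy–Schwarz, using Equation 2 and $\mathbb E(\eta/2-\xi)^2=\mathbb E\xi^2-\tfrac34\mathbb E\eta^2\le2d/\sigma^4$.

**Step 3: Average over $y$.**

Take $\varepsilon=1/6$ in Equation 6. Using Equation 7 together with $\tfrac65\sqrt2<\sqrt3$ and $e^{-u}\le u^{-3/2}$ for $u>0$, we obtain
$$
V_{\rm STF}\le\frac{\sqrt{3dD}}{\sigma^2m}+\frac K{m^{3/2}},\qquad K=72^{3/2}\,\mathbb E\big[v\rho^{3/2}\big].
$$
Hölder's inequality gives $\mathbb E[v\rho^{3/2}]\le(\mathbb Ev^4)^{1/4}(\mathbb E\rho^2)^{3/4}<\infty$. If $V_{\rm DSM}=0$, then $K=0$ and we take $C=0$. Otherwise, the arithmetic–geometric mean inequality gives
$$
\frac K{m^{3/2}}\le\frac{V_{\rm DSM}}m+\frac C{m^2},\qquad C=\frac{K^2}{4V_{\rm DSM}}.
$$
This proves the first assertion.

If $w\le1+\delta$, then $a\le(1+\delta)v$ and $\rho\le1+\delta$. Equation 6 becomes
$$
v_n\le\frac vm\left(\frac{1+\delta}{1-\varepsilon}+m\,e^{-\varepsilon^2m/(2+2\delta)}\right).
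$$
With $\varepsilon=n^{-1/4}$, the bracket tends to $1+\delta$. Averaging over $y$ proves the second assertion. $\qquad\blacksquare$

*Remark.* For any fixed $\varepsilon$, the last term of Equation 6 has mean $O(m^{-3/2})$, as in Step 3. Hence $D<\infty$ alone gives
$$
\limsup_{n\to\infty}\,(n-1)V_{\rm STF}\le\mathbb Ea=V_{\rm DSM}+\mathbb E\big[(w-1)\|h\|^2\big].
$$
For the limiting bound, it is thus enough that $w\approx1$ on average with weight $\|h\|^2$.

### A.2 Proof for Theorem 3

Let $H=\tfrac12w_1w_2\|h_1-h_2\|^2$, so that $\mathbb E_0H=v$ by Equation 3. Insert Lagrange's identity
$$
\|S\|^2=W\sum_iw_i\|h_i\|^2-\sum_{i<j}w_iw_j\|h_i-h_j\|^2
$$
into Equation 4. By symmetry, $v_n=\mathbb E_0[H(1-m/W)]$. Now $1-m/W\le W/m-1$, and $w_3,\dots,w_n$ have mean one and are independent of $H$. Therefore
$$
m\,v_n\le\mathbb E_0\big[H(w_1+w_2-1)\big]=\mathbb E_0\big[w_1^2w_2\|g_1-g_2\|^2\big]-v .
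$$
Integrating out $x_2$ and averaging over $y$ gives
$$
mV_{\rm STF}+V_{\rm DSM}\le\mathbb E\big[w\big(\|g\|^2-2g\cdot s+\eta+d/\sigma^2\big)\big].
$$
The field $Fg$ is integrable, and so is its divergence $kw\,(2\|g\|^2-g\cdot s-d/\sigma^2)$. The cutoff used in Step 2 shows that this divergence has integral zero. Subtracting twice that integral from the right-hand side, we get
$$
mV_{\rm STF}+V_{\rm DSM}\le\mathbb E\big[w(\eta-3\xi)\big]=\mathbb E\big[(w-1)(\eta-3\xi)\big]\le\frac{\sqrt{18dD}}{\sigma^2},
$$
because $\mathbb E(\eta-3\xi)^2=9\,\mathbb E\xi^2-5\,\mathbb E\eta^2\le18d/\sigma^4$. $\qquad\blacksquare$

## B Details for the fluctuations of the denominator

This appendix explains why the denominator cannot be replaced by its mean. It is not used in the proofs.

Given $y$, the samples $x_2,\dots,x_n$ are independent draws from $p_0$, and $x_1$ contributes a bounded amount to $S$ and $W$. The central limit theorem and Slutsky's theorem give
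$$
\sqrt n\,(T-s)\xrightarrow{d}\mathcal N\big(0,\operatorname{Cov}_{p_0}(wh)\big),
$$
and hence $\liminf_n nv_n\ge a$. Step 2 in Appendix B.3 of Xu et al. (2023) instead arrives at $v_n\le\operatorname{Tr}\operatorname{Cov}_{p_0}(wg)/(n-1)+O(n^{-2})$, with $g$ in place of $h$.

To see that this can fail, take $d=\sigma=1$, $\mu_t(x)=x$ and $y=0$. Let $p_0$ be uniform on two points $0<b<1<c$ with $be^{-b^2/2}=ce^{-c^2/2}$. Then $wg$ takes the same value at both points, so the claimed estimate would give $v_n=O(n^{-2})$. But $g$ takes different values at the two points, so $a>0$ and $v_n$ is at least of order $1/n$. The intermediate estimate is therefore false, although Equation 1 is true by Theorem 2.
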